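# Choosing Deadlines by Priority in Bounded-Time Nonblocking Supervisory Control Is 2EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded-time nonblocking supervisory control of timed discrete-event systems (TDES) takes as given a deadline, counted in ticks, for each of $M$ recurring tasks. In practice these deadlines have to be chosen, and they compete with one another. In this paper we ask two questions about the deadline vectors that a supervisor can guarantee. What results when the deadlines are tightened one at a time, in order of priority? Can a given event be forbidden without losing any vector? For plants given as explicit tick-automata, we prove that both decision problems are 2EXPTIME-complete, and EXPSPACE-complete when the supervisor can dictate every transition. For every sufficiently large fixed $M$ they take polynomial time of degree $\Theta(2^M)$, and this lower bound uses no complexity assumption. Finally, we show that the second problem falls into EXPTIME when a fixed relative tolerance on the deadlines is allowed.

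## I. Introduction

In the Brandin–Wonham theory of TDES [1], [2], a nonblocking supervisor keeps task completion possible but does not say when it will happen. Zhang, Wu, Gou, Zhu and Cai [3], extending the untimed theory of [4], strengthened this requirement. They cover the marker states by sets $Q_{m,1},\dots,Q_{m,M}$, one for each task, and demand that $Q_{m,i}$ always be reached within $N_i$ ticks. For given $N_1,\dots,N_M$ they compute the maximally permissive supervisor, in time polynomial in the plant size and in $\prod_i N_i$.

That work leaves the choice of the $N_i$ to the designer. The tasks share one plant, so tightening one deadline may force another to be loosened. A natural procedure is to rank the tasks and give each in turn the smallest deadline still achievable. A second question is suggested by the example in [3], where a route is closed for maintenance: does the closure cost anything, or can every combination of deadlines that was achievable before still be achieved?

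Neither question involves large numbers in its input, and one might expect both to be about as hard as synthesis for given deadlines. We show that they are provably harder, by a full exponential. A plant can be arranged so that each optimal deadline is roughly the square of the previous one. Further tasks then act as counters of doubly exponential range, whose values are the positions at which they are served within a long period.

The closest earlier work is on consumption games [5]. Their cover vectors of resource capacities play the role of our deadline vectors. For $n$ states, $d$ resources and unit consumption, the minimal cover vectors are computed in [5] in time $(dn)^{O(d\cdot d!)}$, while the strongest lower bound given there is PSPACE-hardness. A doubly exponential upper bound also appears for Pareto-optimal pinwheel instances [6]. Routing one vehicle under given revisit deadlines is PSPACE-complete [7]. In parametric temporal logic, optimizing the largest or smallest parameter costs no more than model checking [8]. Optimal bounds in the corresponding games can be doubly exponential in the size of the formula [9], whereas our instances contain no formula. In supervisory control, [10] computes minimal sets of job deadlines that must be relaxed. We know of no earlier classification of the two problems above.

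Several of our tools have precedents. The size bound in Section IV follows Rackoff's induction [11], as do the bounds in [5], [6]. Repeated squaring and complementary counters are due to Lipton [12]. Squaring by drifting resets was used for non-dominating sequences in [13], and bits are stored in the phases of recurring visits in [7]. Unconditional polynomial lower bounds for games were obtained from the time hierarchy in [14].

The contributions of this paper are as follows. Plants are always given as explicit tick-automata.

- First, we prove that the prioritized deadline problem and the event removal problem are 2EXPTIME-complete. They are EXPSPACE-complete for plants in which the supervisor can dictate every transition.
- Second, for every sufficiently large fixed number $M$ of tasks, we prove that both problems take polynomial time of degree $\Theta(2^M)$. The lower bound is unconditional.
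- Third, we show that if deadlines may be exceeded by a factor $1+\varepsilon$, they can all be capped at a value linear in the number of states, for fixed $M$ and $\varepsilon$. Event removal with a fixed tolerance is then in EXPTIME, and is EXPTIME-complete for $\varepsilon<1/2$.

Section II recalls the framework and gives an example. Section III formulates the problems and states the main theorem. Sections IV and V prove its upper and lower bounds. Section VI treats tolerance, and Section VII concludes.

## II. Preliminaries and Motivating Example

### A. Bounded-Time Nonblocking Supervisory Control of TDES

A TDES is modelled by a tick-automaton $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$, generated from an activity graph whose events carry lower and upper time bounds [2, Chapter 9]. Write $n=|Q|$. Some events are *prohibitible* and some are *forcible*. The events other than $tick$ that are not prohibitible are *uncontrollable*. Such automata have two properties:

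- **(T1)** every cycle contains a $tick$;
- **(T2)** at every state, $tick$ or an uncontrollable event is defined.

By a *plant* we mean any tick-automaton with these properties.

Let $\Sigma(q)$ be the set of events defined at $q$. A set $\gamma\subseteq\Sigma(q)$ is *admissible at $q$* if

- it contains all uncontrollable events of $\Sigma(q)$, and
- it contains $tick$ whenever $tick\in\Sigma(q)$ and $\gamma$ has no forcible event.

Admissible sets are nonempty by (T2), and their supersets within $\Sigma(q)$ are admissible. A language $K\subseteq L_m(\mathbf G)$ is *controllable* if $\{\sigma\mid s\sigma\in\overline K\}$ is admissible at $\delta(q_0,s)$ for all $s\in\overline K$.

Fix a cover $\{Q_{m,i}\mid i\in\mathcal I\}$ of $Q_m$, with $\mathcal I=\{1,\dots,M\}$, and a vector $N$ of positive integers. Let $K_i=\{s\in K\mid\delta(q_0,s)\in Q_{m,i}\}$. Following [3], $K$ is *bounded-time completable* wrt. $N$ if, for every $i$ and $s\in\overline K$, some string leads $s$ into $K_i$, and every string that does so for the first time has at most $N_i$ ticks. A nonempty $K$ is the marked behavior of a bounded-time nonblocking supervisory control exactly when it is controllable and bounded-time completable [3, Theorem 2].

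**Definition 1.** The vector $N$ is *feasible* if some nonempty $K\subseteq L_m(\mathbf G)$ is controllable and bounded-time completable wrt. $N$. The set of feasible vectors is $\mathcal F(\mathbf G)$. It is upward closed, and its componentwise minimal elements are called *tight*.

A regular specification is absorbed by taking the product of $\mathbf G$ with a complete recognizer for it. We therefore omit specifications.

A *strategy* assigns to each string an admissible set at the state it reaches. A sequence of consecutive transitions is an *$i$-free segment* if none of them starts in $Q_{m,i}$. A strategy *meets* $N$ if, for every $i$, no run under it has an $i$-free segment with more than $N_i$ ticks.

**Lemma 1.** *$N$ is feasible if and only if some strategy meets $N$.*

*Proof:* Given $K$, use the strategy $s\mapsto\{\sigma\mid s\sigma\in\overline K\}$. Let $st\in\overline K$ with $t$ an $i$-free segment, and let $t'$ be shortest with $stt'\in K_i$. Then $tt'$ leads $s$ into $K_i$ for the first time, so $t$ has at most $N_i$ ticks.

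Conversely, let $L$ be the language generated under a strategy meeting $N$, and put $K=L\cap L_m(\mathbf G)$. By (T1) and (T2), every string of $L$ extends to an infinite run with infinitely many ticks. This run visits every $Q_{m,i}$ infinitely often. Hence $\overline K=L$, so $K$ is controllable, and each of its prefixes extends into each $K_i$. A string leading into $K_i$ for the first time is an $i$-free segment, so it has at most $N_i$ ticks. ∎

### B. Motivating Example

**Example 1.** A vehicle drives around a circuit with five points, numbered 0 to 4, reaching the next point at each tick. Task 1 is a package collection, which may be made at any point but at most once per lap. A shift consists of whole laps and must have a collection at its very first and very last point. Task 2, recharging, takes place at the end of each shift.

During a shift the collection point must drift from 0 to 4, and it can advance by at most $N_1-5$ per lap. The tight vectors are therefore
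$$(6,25),\qquad(7,15),\qquad(9,10).$$
Giving priority to collection selects $(6,25)$, so the second deadline is the square of the lap length. If collection at point 2 is forbidden, the tight vectors become $(7,20)$, $(8,15)$ and $(9,10)$. This closure has a cost, although the vector $(9,10)$ does not reveal it. ⋄

## III. Deadline Selection Problem Formulation

The input to both problems contains the transition list of a plant $\mathbf G$ and the cover. Its length is denoted by $\nu$. Task 1 has the highest priority.

***Prioritized Deadline Problem (PDP).*** *Given also a positive integer $b$, decide whether $\mathcal F(\mathbf G)$ is nonempty and its lexicographically least element $N^*$ satisfies $N^*_M\le b$.*

***Event Removal Problem (ERP).*** *Given also a prohibitible event $\sigma$, decide whether $\mathcal F(\mathbf G\setminus\sigma)=\mathcal F(\mathbf G)$.*

Here $\mathbf G\setminus\sigma$ is $\mathbf G$ with its $\sigma$-transitions deleted. This amounts to the specification that $\sigma$ never occur.

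**Definition 2.** A plant is *steerable* if $\{\sigma\}$ is admissible at $q$ for all $q\in Q$ and $\sigma\in\Sigma(q)$.

In words, the supervisor of a steerable plant can dictate every transition. Our main result is the following.

**Theorem 1.**

1. *PDP and ERP are 2EXPTIME-complete.*
2. *For steerable plants, PDP and ERP are EXPSPACE-complete.*
3. *There are constants $c_1,c_2>0$ and $M_0$ with the following property. For every fixed $M\ge M_0$, each problem restricted to $M$ tasks is solvable in time $O(\nu^{c_2 2^M})$, and is not solvable in time $O(\nu^{c_1 2^M})$, on deterministic multitape Turing machines.*

*Hardness is under polynomial-time reductions. All lower bounds hold with $b$ in unary, for nonblocking plants generated from activity graphs with time bounds in $\{0,1,\infty\}$.*

## IV. Tight Deadline Vectors and Their Computation

We begin with a lemma that is used again in Section VI. Let $J\subseteq\mathcal I$. A *charging rule* decides, from the past of a run, which ticks are charged to each $j\in J$. At any point of a run, let $d_j$ be the number of ticks charged to $j$ in the longest $j$-free segment ending there. The current *configuration* is $(q,d)$, where $q$ is the current state and $d=(d_j)_{j\in J}$.

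**Lemma 2.** *Let $N$ be feasible and $J\subsetneq\mathcal I$. For every charging rule there is a strategy under which*

- *(a) $d_j\le N_j$ at all times, for all $j\in J$;*
- *(b) for each $i\notin J$, no configuration is the source of more than $M$ transitions of one $i$-free segment.*

*Proof:* First suppose that all ticks are charged. A transition from $q$ then sets $d_j$ to $0$ if $q\in Q_{m,j}$. Otherwise it adds $1$ to $d_j$ if it is a tick, and leaves $d_j$ unchanged if not.

Call a strategy *good from* $x=(q,d)$ if, started at $x$, it maintains (a) and visits every $Q_{m,i}$ with $i\notin J$ infinitely often. Let $W$ be the set of configurations having a good strategy. By Lemma 1, $(q_0,0)\in W$.

For $x\in W$ and $i\notin J$, let $\rho_i(x)$ be the least $r$ such that some good strategy from $x$ reaches $Q_{m,i}$ within $r$ transitions on all runs. It is finite by König's lemma. Let $\gamma_i(x)$ be the first admissible set used by such a strategy. Every event of $\gamma_i(x)$ leads to some $x'\in W$, and $\rho_i(x')<\rho_i(x)$ unless $q\in Q_{m,i}$.

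A strategy that is good from $(q,d)$ is good from $(q,d')$ for every $d'\le d$. So lowering $d$ preserves membership in $W$ and does not increase $\rho_i$. Leaving a tick uncharged only lowers the successor configuration. The last sentence of the previous paragraph therefore holds under any charging rule.

Now pursue the tasks outside $J$ in cyclic order. While pursuing $i$, use $\gamma_i$, and end the pursuit with the first transition that starts in $Q_{m,i}$. The run stays in $W$, which gives (a). Within a pursuit $\rho_i$ strictly decreases, so its transitions have distinct sources. An $i$-free segment contains no final transition of a pursuit of $i$, and hence meets at most $M$ pursuits. This gives (b). ∎

**Proposition 1.** *The $j$-th smallest entry of a tight vector is less than $(Mn+1)^{2^{j-1}}$.*

*Proof:* Renumber the tasks so that $N_1\le\dots\le N_M$. Apply Lemma 2 with $J=\{1,\dots,j-1\}$, charging all ticks. For $i\ge j$, an $i$-free segment then has at most
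$$D=Mn\prod_{l<j}(N_l+1)$$
transitions. Replacing $N_j,\dots,N_M$ by $D$ thus gives a feasible vector, and tightness implies $N_j\le D$. Hence $N_j+1\le(Mn+1)\prod_{l<j}(N_l+1)$, and the claim follows by induction on $j$. ∎

Call a vector a *candidate* if it satisfies the bounds of Proposition 1.

**Algorithm 1.** Deciding PDP and ERP.

**Step 1.** Enumerate the candidates $N$.

**Step 2.** For each one, form the configurations $(q,d)$ with $J=\mathcal I$ and $d\le N$, charging all ticks. Repeatedly delete a configuration if the events leading from it to remaining configurations do not form an admissible set. Declare $N$ feasible if $(q_0,0)$ remains.

**Step 3.** For PDP, compare the last entry of the lexicographically least feasible candidate with $b$, answering no if there is none. For ERP, answer yes if every candidate feasible for $\mathbf G$ is feasible for $\mathbf G\setminus\sigma$.

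*Proof of the upper bounds in Theorem 1:* Step 2 computes the configurations from which $d\le N$ can be maintained forever, so it is correct by Lemma 1. Step 3 is correct because $N^*$ is tight, every feasible vector lies above a tight one, and $\mathcal F(\mathbf G\setminus\sigma)\subseteq\mathcal F(\mathbf G)$.

There are at most $M!\,(Mn+1)^{2^M}$ candidates, each with at most $n(Mn+1)^{2^M}$ configurations. The running time is polynomial in these quantities and $\nu$. This gives the upper bounds in parts 1 and 3.

For a steerable plant, $N$ is feasible exactly when a cycle of configurations is reachable from $(q_0,0)$. A configuration has exponentially many bits, so Savitch's theorem [15] gives a test in exponential space. Candidates are processed one at a time, which proves the upper bound in part 2. ∎

## V. Hardness of Deadline Selection

We first introduce a convenient model and translate it into plants. We then build long periods in this model and use them to simulate counter machines.

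### A. Arenas and Their Realization as TDES

An *arena* $A$ has finitely many positions, one of them initial, and a finite nonempty set of choices at each position. At each instant $t=1,2,\dots$, with current position $x$:

1. the supervisor makes a choice $u$;
2. a set $\lambda(x,u)$ of tasks is *served*;
3. the environment picks a bit $e$, and the position becomes $f(x,u,e)$.

All tasks count as served at instant $0$. A play *meets* $N$ if each task $i$ is served infinitely often, with successive services at most $N_i$ apart. Let $\mathcal F(A)$ be the set of vectors that some supervisor strategy meets in all plays.

Our plants use three kinds of activities, and all their events have distinct labels.

- At a *decision* activity, all events have bounds $(0,\infty)$ and are prohibitible and forcible. It yields one state, with a $tick$ self-loop.
- A *delay* activity has one uncontrollable event with bounds $(1,1)$. It yields two states joined by a $tick$.
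- At a *passing* activity, all events have bounds $(0,0)$ and are uncontrollable. It yields one state, where $tick$ is undefined.

Only passing activities are marked. To *serve* task $i$ is to pass through a state of $Q_{m,i}$.

Idling at a decision state never helps. Such a state is unmarked, so a strategy meeting $N$ must eventually enable an event there. Forcing that event at once, and continuing as if the idle ticks had occurred, only removes ticks from segments. We may thus assume that a strategy selects one event at each decision state, without idling.

An arena has a *direct realization* as a plant. Each position $x$ becomes a decision activity. Each choice $u$ at $x$ is an event leading to its own delay activity. This is followed by a passing activity that serves $\lambda(x,u)$ and has two events, leading to $f(x,u,0)$ and $f(x,u,1)$. Between services at instants $t<t'$ there are exactly $t'-t$ ticks. Hence this plant has feasible set $\mathcal F(A)$, and removing the event of a choice corresponds to removing that choice.

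We also need arenas *given by a circuit*. Positions and choices are then bit strings of fixed lengths, the initial position is all zeros, and a Boolean circuit computes $\lambda$ and $f$. Write $A^-$ for the arena in which the first bit of every choice must be $0$, and $\mathbf 2$ for a vector of twos.

**Proposition 2.** *From an arena $A$ given by a circuit, one can compute in polynomial time a nonblocking plant $\mathbf G$ of the above form, a prohibitible event $\sigma$, and an integer $R$ in unary, with the following properties. The tasks of $\mathbf G$ are some auxiliary tasks followed by those of $A$, and*
$$(H,N)\in\mathcal F(\mathbf G)\iff H\ge\mathbf 2\ \text{ and }\ \big(H\ne\mathbf 2\ \text{ or }\ \lfloor N/R\rfloor\in\mathcal F(A)\big).\tag{1}$$
*The same equivalence holds for $\mathbf G\setminus\sigma$ and $A^-$. If the circuit does not read $e$, then $\mathbf G$ is steerable.*

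*Proof:* Write one instant of $A$ as a straight-line program. It has a Boolean variable for each position bit, choice bit and gate, and one for $e$. Its instructions are, in order:

- the supervisor assigns each choice bit;
- the environment assigns $e$ (omitted if $e$ is not read);
- each gate is evaluated from at most two other variables;
- the new position is copied into the position variables.

We may assume that every output of the circuit is a separate gate. Let $y_i$ be the gate indicating that task $i$ is served, and let $R$ be twice the number of instructions. Each variable $z$ receives two auxiliary tasks, $z^0$ and $z^1$.

*The main loop.* The plant repeats the program forever. Each instruction is executed as a tick, a first scan, a tick, and a second scan. A scan runs through all variables in zero time, and the supervisor *declares* a value $v$ for each variable $z$ at a decision activity. The declaration serves $z^v$ in a first scan and $z^{1-v}$ in a second scan.

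The variable being assigned is treated differently. In the first scan both its tasks are served, with no declaration. In the second scan the plant dictates its declaration to be the new value. For a gate or a copy, this value is computed from the operands declared in the first scan, which are remembered using at most four copies of the scan. For a choice bit it is selected between the scans at a decision activity, and for $e$ at a passing activity. Let $\sigma$ be the event that selects the value $1$ for the first choice bit.

In the last scan of the program, the declaration $y_i=1$ also serves task $i$ of $A$.

*The start.* The plant begins with a tick, a service of all tasks of $A$, another tick, and a service of all tasks. The supervisor then selects one of the following.

- *Run.* After one tick, all tasks of $A$ and all tasks $z^1$ are served, and the main loop begins. This service acts as a second scan in which every variable is declared $0$.
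- *Escape $h$*, for an auxiliary task $h$. After each further tick all tasks are served, except that $h$ is omitted the first two times.

The plant has polynomial size and is nonblocking. It is steerable if the instruction for $e$ is absent.

*Correctness.* The first two ticks force $H\ge\mathbf 2$. If moreover $H_h\ge3$ for some $h$, then Escape $h$ meets $(H,N)$ for every $N$.

Let $H=\mathbf 2$, so that all escapes fail. The auxiliary deadlines now hold exactly when any two consecutive scans together serve both $z^0$ and $z^1$, for every $z$. Two consecutive declarations $v$ and $v'$ serve $z^v$ and $z^{1-v'}$, or $z^{1-v}$ and $z^{v'}$. In both cases the condition is $v=v'$. Thus the auxiliary deadlines hold exactly when every declaration is the true value of its variable.

The truthful runs are the plays of $A$, with instant $t$ occurring $tR$ ticks after the service that starts Run. This proves (1). Removing $\sigma$ fixes the first choice bit to $0$ and changes nothing else. ∎

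### B. Nested Blocks

Fix integers $\ell\ge4$ and $k\ge1$, and call $1,\dots,k$ the *block tasks*. A *0-block* consists of $\ell$ consecutive instants. For $1\le j\le k$, a *$j$-block* is a concatenation of $(j-1)$-blocks such that

- task $j$ is served at most once in each of them, and
- task $j$ is served at the first and at the last instant of the concatenation.

A $k$-block is called a *frame*. In Example 1, laps are 0-blocks and shifts are 1-blocks.

An arena can enforce this structure. At each instant the supervisor names the block tasks to be served. At the end of a 0-block it also names the highest level of block that ends there. The position records the instant modulo $\ell$, the level most recently ended, and for each $j$ whether task $j$ has been served in the current $(j-1)$-block. This takes at most $(k+1)2^k\ell$ values.

For deadlines $N_1,\dots,N_k$, define
$$P_0=\ell,\qquad P_j=P_{j-1}\left\lceil\frac{N_j-1}{N_j-P_{j-1}}\right\rceil\quad\text{if }N_j>P_{j-1},\tag{2}$$
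and $P_j=\infty$ otherwise. Write $P(N)=P_k$. A block *respects* $N$ if successive services of each block task $j$ inside it are at most $N_j$ apart.

**Lemma 3.** *Every frame that respects $N$ has length at least $P(N)$. If $P(N)<\infty$, some frame of length exactly $P(N)$ respects $N$.*

*Proof:* We prove both claims for $j$-blocks by induction, the case $j=0$ being trivial. Put $p=P_{j-1}\ge2$.

Suppose that a $j$-block respects $N$ and has $r$ sub-blocks. Then $p$ is finite and the block has length at least $rp$. At most $r$ services of task $j$ span it, so
$$rp-1\le(r-1)N_j.$$
This forces $N_j>p$ and $r\ge(N_j-1)/(N_j-p)$. The length is therefore at least $P_j$.

Conversely, take $r=\lceil(N_j-1)/(N_j-p)\rceil$ copies of a $(j-1)$-block of length $p$ that respects $N$. In copy $a=0,\dots,r-1$, serve task $j$ at offset $\min\{a(N_j-p),\,p-1\}$, counting offsets from $0$. The last offset is $p-1$, and successive services are at most $N_j$ apart. The tasks below $j$ are served at both ends of every copy, so concatenation does not harm them. ∎

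For the same reason, frames that respect $N$ can be concatenated freely. Note also that $N_j=P_{j-1}+1$ is the least value keeping $P_j$ finite, and that it gives $P_j=P_{j-1}^2$.

### C. Simulation of Counter Machines

A *counter machine* has at least one counter, all initially $0$, and finitely many locations. Each location carries one of the following instructions:

- increment a counter and jump;
- test a counter, jumping to one location if it is zero, and otherwise decrementing it and jumping to another;
- branch between two locations, at the choice of the existential or of the universal player;
- reject.

The machine is *safe* if the existential player can avoid rejection forever. It is *refutable below $B$* if the universal player has a strategy under which every run rejects and keeps all counters below $B$.

From a machine $\mathbf C$ and the parameters $\ell,k$ we build an arena $A$. Its tasks, in order of priority, are the block tasks, two *counter tasks* $c^+$ and $c^-$ for each counter $c$, and a final task $\star$. There are two absorbing positions. At $\top$ all tasks are served, and at $\bot$ only $\star$ is served. Until one of these is reached, the play must be divided into frames. Any violation of the rules leads to $\bot$. Task $\star$ is served at every instant outside the penalty frame defined next.

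**Calibration.** In the first frame, every counter task is served at the first and last instants and nowhere else.

**Resignation.** At the instant after calibration, the supervisor may *resign*. This is a single choice, available at a single position. It starts a *penalty frame*, throughout which all counter tasks are served and $\star$ is not. The play then moves to $\top$.

**Working frames.** Otherwise each further frame executes one instruction, starting from the initial location. At its first instant the supervisor announces an applicable line of the table below. This fixes a change $\Delta_c$ for the counter $c$ named in the instruction. All other counters have change $0$.

Within the frame, each task $c^+$ must be served in exactly one burst of $2+\Delta_c$ consecutive instants. Each task $c^-$ must be served in exactly one burst of $2-\Delta_c$ consecutive instants. In the first working frame, every $c^+$ must be served at the first instant.

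| Instruction | Announcement | $\Delta_c$ | Extra requirement | After the frame |
|---|---|---|---|---|
| increment $c$ | normal | $+1$ | none | next location |
| increment $c$ | overflow | $0$ | $c^+$ served at the last instant | $\top$ |
| test $c$ | zero | $0$ | $c^-$ served at the last instant | zero location |
| test $c$ | positive | $-1$ | $c^+$ not served at the first instant | nonzero location |
| branch | none | all $0$ | none | chosen location |
| reject | none | all $0$ | none | $\bot$ |

Existential branches are chosen by the supervisor, and universal branches by the bit $e$, at the last instant of the frame.

Besides the block information, a position stores the mode of play, the location, the announcement and the progress of each burst. It does not store counter values. For $\ell=4$, a circuit for $A$ is thus computable in time polynomial in $k$ and the size of $\mathbf C$. We let the first choice bit mean resignation where that is available, and ignore it elsewhere. Then $A^-$ is the arena without resignation.

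Let $\mathcal F_0$ be the set of vectors $N$, indexed by the block and counter tasks, such that $P(N)<\infty$ and $N_a\ge P(N)-1$ for every counter task $a$. Put $P^\circ=\ell^{2^k}$. By (2), the lexicographically least element $N^\circ$ of $\mathcal F_0$ is given by
$$N^\circ_j=\ell^{2^{j-1}}+1\quad(1\le j\le k),\qquad N^\circ_a=P^\circ-1,$$
and $P(N^\circ)=P^\circ$.

**Proposition 3.**

- *(a) If $(N,b)\in\mathcal F(A)$, then $N\in\mathcal F_0$. Moreover, $(N^\circ,P^\circ+1)\in\mathcal F(A)$.*
- *(b) If $\mathbf C$ is safe, then $(N,1)\in\mathcal F(A^-)$ for every $N\in\mathcal F_0$.*
- *(c) If $\mathbf C$ is refutable below $P^\circ-2$, then $(N^\circ,b)\notin\mathcal F(A^-)$ for every $b$, and $(N^\circ,b)\notin\mathcal F(A)$ for $b\le P^\circ$.*

*Proof:* (a) A play meeting $(N,b)$ avoids $\bot$. It must finish calibration, since the counter tasks have to be served again. By Lemma 3 this frame has length at least $P(N)$, so $N_a\ge P(N)-1$ for every counter task $a$. For the second claim, calibrate and resign, using frames of length $P^\circ$.

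(b) Let $P=P(N)$. The supervisor uses frames of length $P$ from Lemma 3 and follows a safe strategy of $\mathbf C$. It announces tests truthfully, and announces overflow exactly when asked to increment a counter of value $P-2$. All values therefore lie in $[0,P-2]$.

Suppose that counter $c$ passes from $v$ to $v'$ in some frame. The supervisor serves
$$c^+\text{ at offsets }v,\dots,v'+1,\qquad c^-\text{ at offsets }P-2-v,\dots,P-1-v'.$$
These bursts lie inside the frame and have the prescribed lengths. They satisfy the extra requirements in the table, and the first burst of $c^+$ starts at offset $0$.

Each burst ends exactly $P-1$ instants before the corresponding burst of the next working frame begins. The gaps in and after calibration, and before $\top$, are also at most $P-1$. Rejection never occurs and $\star$ is always served. Hence $(N,1)$ is met.

(c) Write $P=P^\circ$, and suppose that a strategy in $A^-$ meets $(N^\circ,b)$. No play reaches $\bot$. Every working frame ends, because it contains at most three services of each counter task. By Lemma 3 its length $\Lambda$ is at least $P$.

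Let $\varphi(a)$ be the offset at which the burst of counter task $a$ starts in a working frame, and let $2+\Delta$ be the length of that burst. If the next frame is a working frame, with starting offset $\varphi'(a)$, the deadline gives
$$\Lambda+\varphi'(a)-\big(\varphi(a)+1+\Delta\big)\le P-1,\qquad\text{so}\qquad\varphi'(a)\le\varphi(a)+\Delta.\tag{3}$$

Let the environment follow the refuting strategy. We claim that the working frames follow a genuine run of $\mathbf C$. We also claim that in each of them, if $v_c$ is the value of counter $c$ before the instruction, then
$$\varphi(c^+)\le v_c,\qquad\varphi(c^-)\le P-2-v_c.\tag{4}$$

In the first working frame, $\varphi(c^+)=0$ by rule. Also $\varphi(c^-)\le P-2$, because $c^-$ was last served at the end of calibration. So (4) holds there. Now assume (4) in some frame, and consider the announcement.

- If it is "zero", then $\varphi(c^-)=\Lambda-2\ge P-2$, so $v_c=0$.
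- If it is "positive", then $\varphi(c^+)\ge1$, so $v_c\ge1$.
- If it is "overflow", then $\varphi(c^+)=\Lambda-2\ge P-2$, so $v_c\ge P-2$. This is impossible under the refuting strategy.

The frame therefore executes the correct instruction, and (3) carries (4) to the next frame. This proves the claim. The run eventually rejects and the play reaches $\bot$, a contradiction.

Finally, a penalty frame respecting $N^\circ$ leaves a gap of at least $P+1$ for task $\star$. A strategy in $A$ meeting $(N^\circ,b)$ with $b\le P$ thus never resigns, and is a strategy in $A^-$. We have just excluded this. ∎

### D. Proof of the Lower Bounds

The following lemma is the standard tableau game of Chandra, Kozen and Stockmeyer [16], in the form we need. Consider a deterministic Turing machine $\mathbf T$ with one one-way infinite tape. We assume that it rejects by moving to cell $0$ and remaining there in a rejecting state.

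**Lemma 4.** *For fixed $\mathbf T$, one can compute from an input $w$ a two-counter machine $\mathbf C_w$ with $O(|w|+1)$ locations, in polynomial time of degree independent of $\mathbf T$. It is safe if $\mathbf T$ never rejects $w$. It is refutable below $\tau+1$ if $\mathbf T$ rejects $w$ within $\tau$ steps.*

*Proof:* The *content* of a cell is its symbol, together with the state if the head is there. The content of cell $j$ at time $t$ is a fixed function of the contents of cells $j-1,j,j+1$ at time $t-1$, where cell $-1$ holds a border symbol. The counters store $t$ and $j$, and the location stores a claimed content.

The universal player first increments $t$ as long as it wishes. The existential player then claims a non-rejecting content for cell $0$ at time $t$. While $t>0$, the counter $t$ is decremented and the existential player names a triple that yields the current claim. The machine rejects if there is no such triple. The universal player selects one member as the new claim, and $j$ is updated accordingly.

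When $t=0$, or when $j$ would become $-1$, the claim is compared with the truth. For $t=0$ this is done by counting $j$ down along a chain of $|w|+1$ locations. A false claim causes rejection, and a true one leads to an endless loop.

If $\mathbf T$ never rejects, truthful claims are safe. Otherwise the universal player sets $t=\tau$, which makes the first claim false. Every triple yielding a false claim has a false member, so falsity can be maintained until it is detected. Neither counter exceeds $\tau$. ∎

*Proof of the lower bounds in Theorem 1:* Suppose that $\mathbf C$ is either safe or refutable below $P^\circ-2$. By Proposition 3(a), the lexicographically least element of $\mathcal F(A)$ begins with $N^\circ$. By parts (a)–(c), the two cases are as follows.

- If $\mathbf C$ is safe, the last entry of this element is $1$, and $\mathcal F(A^-)=\mathcal F(A)$.
- If $\mathbf C$ is refutable, the last entry is $P^\circ+1$, and $\mathcal F(A^-)\ne\mathcal F(A)$.

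*Part 1.* A language in 2EXPTIME is decided by a one-tape machine within $2^{2^k}$ steps, where $k\ge1$ is a polynomial in $|w|$. Take $\mathbf C=\mathbf C_w$ and $\ell=4$, so that $P^\circ-2>2^{2^k}+1$. Apply Proposition 2 to the resulting arena.

By (1), $N^*$ consists of $\mathbf 2$ followed by $R$ times the lexicographically least element of $\mathcal F(A)$. Also by (1), $\mathcal F(\mathbf G\setminus\sigma)=\mathcal F(\mathbf G)$ exactly when $\mathcal F(A^-)=\mathcal F(A)$. Hence PDP with $b=R$, and ERP, both have answer yes exactly when $w$ is in the language.

*Part 2.* A deterministic Turing machine using space $S$ is simulated by a deterministic counter machine with values at most $2^{O(S)}$, by storing the two halves of the tape as numbers [17]. For a language in EXPSPACE we thus obtain in polynomial time a number $k$ in unary and a machine $\mathbf C$ with no branch instructions. It loops forever on members of the language, and is refutable below $2^{2^k}$ on non-members. The circuit of its arena does not read $e$, so the reduction of part 1 produces a steerable plant.

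*Part 3.* Fix $M$ and put $k=M-5\ge3$. We use the time hierarchy theorem and the quadratic simulation of several tapes by one [18]. They give a language that some one-tape machine $\mathbf T$ decides in time $O(|w|^{2^k-2})$, but that no multitape machine decides in time $O(|w|^{2^{k-2}})$.

Take $\mathbf C=\mathbf C_w$ and $\ell=|w|+4$. For all but finitely many $w$, the running time $\tau$ of $\mathbf T$ satisfies $\tau+1\le P^\circ-2$. The arena has $k+4+1=M$ tasks. It has $O(|w|^2)$ pairs of a position and a choice, with a constant depending on $\mathbf T$ and $k$.

Use its direct realization, with $b=1$ and with $\sigma$ the resignation event. This plant is nonblocking, since from every position some task can be served. The instance has length $O(|w|^3)$ and is computable in time $O(|w|^{d})$, where $d$ does not depend on $M$.

An algorithm for PDP or ERP running in time $O(\nu^{2^k/12})$ would decide the language in time $O(|w|^{2^{k-2}}+|w|^d)$. This is impossible once $2^{k-2}\ge d$. So $c_1=1/384$ suffices. ∎

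**Remark 1.** In part 1 the two cases give $N^*_M=R$ and $N^*_M>4^{2^k}R$. Fix a 2EXPTIME-complete language and take $k\ge|w|$. It follows that, for some constant $\eta>0$, even approximating $N^*_M$ within a factor $2^{2^{\nu^\eta}}$ is 2EXPTIME-hard. ⋄

**Remark 2.** The plants of Proposition 2 can be read as consumption games [5]. Each tick consumes one unit of every resource, and leaving a state of $Q_{m,i}$ reloads resource $i$. Loads must stay positive, so the cover set of $q_0$ is $\mathcal F(\mathbf G)+(1,\dots,1)$. Thus equality of the cover sets of two consumption games is 2EXPTIME-hard, and EXPSPACE-hard for one-player games, already with unit consumption. ⋄

## VI. Deadline Selection with a Relative Tolerance

The reduction depends on single ticks within very long deadlines. We now show that a relative tolerance removes one exponential from ERP.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\Omega=\lceil 4Mn(7/\varepsilon)^{2M-2}\rceil$. If $N$ is feasible, then so is the vector with entries $\min\{\lfloor(1+\varepsilon)N_i\rfloor,\ \Omega\}$.*

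*Proof:* Put $g=1+\lceil2/\varepsilon\rceil$ and $D=Mn(3g^2)^{M-1}$. Then $3\le g\le4/\varepsilon$ and $4D\le\Omega$. Let $J=\{j\mid N_j\le2D\}$. If $J=\mathcal I$, the new vector lies above $N$ and there is nothing to prove. So assume $|J|\le M-1$.

*The charging rule.* Let $J'=\{j\in J\mid N_j\ge g^2\}$. For $j\in J'$, let $p_j$ be the largest power of two with $g^2p_j\le N_j$. Number the ticks of a run consecutively. Given an offset $\theta_j$, call tick $t$ *exempt for $j$* if
$$(t-\theta_j)\bmod gp_j<p_j.$$
Call a tick *exempt* if it is exempt for all $j\in J'$.

These patterns have the common period $\pi=g\max_jp_j\le D$; take $\pi=1$ if $J'$ is empty. For independent uniform offsets, the expected fraction of exempt ticks in a period is $g^{-|J'|}$. Fix offsets attaining at least this fraction.

For $j\in J'$, charge a tick to $j$ if it is not exempt for $j$ and the current $j$-free segment already contains a tick exempt for $j$. For $j\in J\setminus J'$, charge all ticks. Use the strategy given by Lemma 2.

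*Tasks in $J$.* The tasks in $J\setminus J'$ meet their original deadlines. Let $j\in J'$, and consider a $j$-free segment with $\Lambda$ ticks, extended backwards as far as possible. At most $N_j$ of these ticks are charged. At most $\Lambda/g+p_j$ are exempt for $j$. The others precede the first tick exempt for $j$, so there are at most $(g-1)p_j$ of them. Therefore
$$\Lambda(1-1/g)\le N_j+gp_j\le N_j(1+1/g).$$
This gives $\Lambda\le N_j\big(1+\tfrac{2}{g-1}\big)\le(1+\varepsilon)N_j\le4D$.

*Tasks outside $J$.* At the source of an exempt tick, each $d_j$ with $j\in J'$ is a multiple of $(g-1)p_j$. Since $d_j\le N_j<2g^2p_j$, it has at most $3g$ possible values. For $j\in J\setminus J'$, the count $d_j$ has at most $g^2$ possible values.

Consider an $i$-free segment with $\Lambda$ ticks, where $i\notin J$. It contains at least $(\Lambda-\pi)g^{-|J'|}$ exempt ticks. By Lemma 2(b) it contains at most $Mn(3g)^{|J'|}g^{2|J\setminus J'|}$ of them. Hence $\Lambda\le\pi+D\le2D$, which is less than both $N_i$ and $\Omega$. Lemma 1 completes the proof. ∎

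Define *$\varepsilon$-ERP* as the promise problem of distinguishing between the following two cases:

- $\mathcal F(\mathbf G\setminus\sigma)=\mathcal F(\mathbf G)$;
- some $N\in\mathcal F(\mathbf G)$ has $\lfloor(1+\varepsilon)N\rfloor\notin\mathcal F(\mathbf G\setminus\sigma)$.

**Theorem 3.** *For fixed $0<\varepsilon\le1$, the problem $\varepsilon$-ERP is in EXPTIME. For fixed $M$ it takes polynomial time of degree $O(M)$. If $\varepsilon<1/2$ and $M$ is part of the input, it is EXPTIME-complete.*

*Proof:* Run Algorithm 1 with the vectors in $\{1,\dots,\Omega\}^M$ as candidates. The time is polynomial in $\nu(\Omega+1)^M$, which gives both upper bounds. In the first case the algorithm answers yes. If it answers yes, then for every $N\in\mathcal F(\mathbf G)$ the vector of Theorem 2 is feasible for $\mathbf G\setminus\sigma$. So is $\lfloor(1+\varepsilon)N\rfloor$, which excludes the second case.

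For hardness, recall that EXPTIME equals alternating polynomial space [16]. An alternating polynomial-space machine whose computations all halt defines an arena $A$ given by a circuit. Its single task is served at every instant, unless the machine has rejected. Let the first choice bit allow the supervisor to resign to $\top$ at the first instant.

Then $\mathcal F(A)$ contains every positive integer. The set $\mathcal F(A^-)$ equals $\mathcal F(A)$ if the machine accepts, and is empty otherwise. Apply Proposition 2. Acceptance gives the first case. Rejection gives the second with $N=(\mathbf 2,R)$, since $\lfloor2(1+\varepsilon)\rfloor=2$. ∎

## VII. Conclusion and Future Work

We have determined the complexity of two questions about the deadlines that a bounded-time nonblocking supervisor can guarantee. For explicitly given plants, choosing deadlines by priority and deciding whether an event is dispensable are both 2EXPTIME-complete. For large fixed $M$, the best polynomial degree is $\Theta(2^M)$. With a fixed relative tolerance, event removal takes only exponential time, and polynomial time of degree $O(M)$ for fixed $M$.

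We have not optimized the constants in the exponents, and the exact cost for two or three tasks remains open. Our plants use events that take no time, so the corresponding questions for the step-counting model of [4] need separate treatment.
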